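\documentclass{elsarticle}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newcommand{\boxtheorem}{\hfill $\blacksquare$}
\newenvironment{prf}{\par\noindent{\bf Proof:}\ }{\boxtheorem\par\medskip}
\newcommand{\nit}[1]{\mathit{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dv}{\mathrm{div}}

\begin{document}

\begin{frontmatter}

\title{{\bf Undirected Network Diversion with Binary-Encoded Weights Is NP-Complete, and So Is Weighted Responsibility for Every Unbounded Frontier-Guarded Datalog Query}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The responsibility of a tuple for a query answer is determined by the cheapest set of deletions that makes the answer depend on that tuple. For reachability in undirected graphs, finding this set is the {\em Network Diversion} problem, whose complexity on general undirected graphs has been a long-standing open question. We prove that it is NP-complete when edge weights are written in binary. We then reduce it to weighted responsibility for {\em every} frontier-guarded Datalog query that is not equivalent to a union of conjunctive queries. So, with binary-encoded tuple costs or multiplicities, responsibility is NP-complete in data complexity for all unbounded guarded and monadic Datalog queries. For Boolean two-way regular path queries this gives a dichotomy for weighted responsibility. Our weights are exponentially large, and no NP-hardness is claimed for unit costs.
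\end{abstract}

\end{frontmatter}

\section{Introduction}

When a query returns an unexpected answer, it is natural to ask which tuples are behind it, and to what extent. Meliou et al.\ \cite{Meliou} made these questions precise by adapting the notions of actual cause \cite{HP} and degree of responsibility \cite{CH} to databases. A tuple $\tau$ is a cause if some set of deletions, a {\em contingency set}, keeps the answer but makes $\tau$ indispensable for it. The cheaper the best contingency set, the higher the responsibility of $\tau$.

For conjunctive queries without self-joins, the tractable cases of responsibility are known, under both set and bag semantics \cite{Freire,MG}. Bertossi and Salimi \cite{BS} took the subject to Datalog, and proved that deciding causality and deciding responsibility are NP-complete in data for some programs. Their lower bound for responsibility is inherited from conjunctive queries, so it does not tell us what recursion contributes. In particular, it leaves the following question: {\em is there a query that needs recursion and has tractable responsibility?}

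The natural candidate is reachability in undirected graphs. Its causes are the edges on simple paths between the two terminals, and they can be found in polynomial time. So can the cheapest deletion that removes the answer, which is a minimum cut. However, a contingency set for an edge $e$ has to do two things at once. It must destroy all paths that avoid $e$, and spare some path through $e$.

In operations research this is the {\em Network Diversion} problem, introduced for directed graphs in 2001 \cite{Curet}. It has been studied with unit weights and with arbitrary weights. It is NP-hard on directed graphs \cite{Curet,CWN}. On undirected graphs it is fixed-parameter tractable in the budget \cite{FGLS}, and on undirected planar graphs it is solvable in polynomial time, even with arbitrary weights \cite{CWN,TwoSets,Planar}. Whether it is polynomial-time solvable or NP-hard on general undirected graphs is stated as open in \cite{Planar}.

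We settle the weighted form of that question, and use it to answer the question about recursion for a large class of queries. Tuples carry deletion costs, written in binary. These can also be read as multiplicities under bag semantics, as in recent work on resilience \cite{BSL}. The queries are the {\em frontier-guarded} Datalog programs. They include the guarded programs considered in \cite{BS}, all monadic programs, and all two-way regular path queries with fixed or existentially quantified endpoints. A program is {\em unbounded} if it is not equivalent to a union of conjunctive queries.

Our main results are as follows:
\begin{enumerate}
\item Network Diversion on undirected graphs, with weights in binary, is NP-complete (Theorem \ref{thm:nd}). The same holds for finding a lightest minimal cut through two given edges (Corollary \ref{cor:bond}).

\item For {\em every} unbounded frontier-guarded Datalog query, responsibility with costs in binary is NP-complete in data (Theorem \ref{thm:main}). The proof embeds Network Diversion into the query.

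\item For Boolean two-way regular path queries, responsibility with costs in binary is in PTIME or NP-complete (Corollary \ref{cor:rpq}). The bounded cases rest on the resilience dichotomy of \cite{BSL}.
\end{enumerate}
These are weak NP-hardness results, because the costs that we construct are exponentially large. They do not classify the unit-cost problem of \cite{Meliou,BS}.

The paper is organized as follows. Section \ref{sec:prel} fixes the notation for Datalog, and Section \ref{sec:resp} introduces responsibility with costs. Section \ref{sec:nd} proves the hardness of Network Diversion. Section \ref{sec:rec} transfers it to all unbounded frontier-guarded queries. Section \ref{sec:disc} discusses the scope of the results and related work. Two lemmas about Datalog are proved in the Appendix.

\section{Preliminaries}\label{sec:prel}

An {\em instance} is a finite set of ground atoms, or tuples, over the extensional predicates of a fixed schema. The arguments of tuples are called {\em elements}. A {\em Boolean Datalog query} is a finite set $\Pi$ of positive rules with a propositional goal $\nit{ans}$. Rules may contain constants, and every head variable occurs in the body. We write $D\models\Pi$ if $\nit{ans}$ belongs to the least model of $\Pi\cup D$, and then call $D$ a {\em support}. A support is {\em minimal} if no proper subset of it is a support. The query is {\em bounded} if it is equivalent to a union of conjunctive queries (UCQ), and {\em unbounded} otherwise.

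A {\em homomorphism} from $D$ to $D'$ is a map on elements that fixes the constants of $\Pi$ and sends every tuple of $D$ to a tuple of $D'$. If there is one and $D\models\Pi$, then $D'\models\Pi$. We use this fact throughout.

A program is {\em frontier-guarded} \cite{Baget} if every rule with variables in its head has a body atom, the {\em guard}, that contains all those variables. This holds for {\em guarded} programs, where one body atom contains all the variables of the rule. It also holds for {\em monadic} programs, whose intensional predicates have arity at most one.

We need the standard fact that a part of an instance can influence such a query in only finitely many ways through an interface of fixed size. It is convenient to state it for bags of tuples, with bag union $\uplus$. A bag is a support if its underlying set is. It is a minimal support if, in addition, removing any one occurrence leaves a non-support; it then has no repetitions. A {\em piece} is a pair $(I,\bar a)$, where $I$ is a finite bag of tuples and $\bar a$ is a list of distinct elements that includes the constants of $\Pi$.

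\begin{lemma}\label{lem:types}\em
Let $\Pi$ be frontier-guarded, and let $k\geq 0$. The pieces with $|\bar a|=k$ can be divided into finitely many classes, closed under renaming of the elements that are not constants of $\Pi$, with the following property. Suppose that $(I,\bar a)$ and $(I',\bar a)$ are in the same class, and that the bag $J$ shares no element outside $\bar a$ with $I$ or $I'$. Then:
\begin{enumerate}[(a)]
\item $J\uplus I$ is a support iff $J\uplus I'$ is.
\item $J\uplus I$ is a minimal support iff $J\uplus I'$ is. \boxtheorem
\end{enumerate}
\end{lemma}

The proof is in the Appendix. For a condition $\varphi$, we write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

\section{Responsibility with Costs and its Decision Problem}\label{sec:resp}

As in \cite{Meliou,BS}, an instance $D$ is partitioned into {\em endogenous} tuples $D^n$, which may be deleted, and {\em exogenous} tuples $D^x$, which may not. In addition, every endogenous tuple $\sigma$ has a positive integer cost $w(\sigma)$. The cost of a set is the sum of the costs of its members.

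\begin{definition}\label{def:resp}
Let $\tau\in D^n$. A {\em contingency set} for $\tau$ is a set $\Gamma\subseteq D^n\smallsetminus\{\tau\}$ with $D\smallsetminus\Gamma\models\Pi$ and $D\smallsetminus(\Gamma\cup\{\tau\})\not\models\Pi$. The least cost of a contingency set is denoted by $\kappa_\Pi(D,\tau)$, which is $\infty$ if there is none. The {\em responsibility} of $\tau$ is $1/(1+\kappa_\Pi(D,\tau))$. \boxtheorem
\end{definition}

With unit costs this is the usual definition. Under bag semantics, $w(\sigma)$ is the number of copies that must be removed to get rid of $\sigma$.

\begin{definition}\label{def:wrdp}
For a fixed Boolean Datalog query $\Pi$, the {\em weighted responsibility decision problem} is
\[
\mc{WRDP}(\Pi):=\{(D,w,\tau,k)\mid \tau\in D^n \mbox{ and } \kappa_\Pi(D,\tau)\leq k\},
\]
where $w$ and $k$ are written in binary. \boxtheorem
\end{definition}

This problem is in NP, since one can guess $\Gamma$ and evaluate $\Pi$ twice. The related {\em weighted resilience} problem asks if deletions of total cost at most $k$ can make $\Pi$ false, with all tuples endogenous.

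\begin{example}\label{ex:con}
Let $\Pi_{\nit{con}}$ be the following guarded and monadic program, with constants $s$ and $t$:
\[
\begin{array}{ll}
\nit{Reach}(s)\leftarrow & \nit{Reach}(y)\leftarrow \nit{Reach}(x),E(x,y)\\
\nit{ans}\leftarrow \nit{Reach}(t)\qquad & \nit{Reach}(x)\leftarrow \nit{Reach}(y),E(x,y).
\end{array}
\]
It asks if $s$ and $t$ are connected when directions are ignored. Let $D$ consist of $\tau=E(a,b)$ and the tuples $E(s,a)$, $E(s,b)$, $E(a,t)$, $E(b,t)$, with costs $1,3,5,1$, respectively. There are two contingency sets for $\tau$. The set $\{E(s,a),E(b,t)\}$ costs $2$, and the set $\{E(s,b),E(a,t)\}$ costs $8$. So, the responsibility of $\tau$ is $\frac13$.

The two sets put opposite ends of $\tau$ on the side of $s$. Our reduction is built from a long sequence of choices of this kind. \boxtheorem
\end{example}

\section{Responsibility and Network Diversion}\label{sec:nd}

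\subsection{Background on network diversion}

A {\em network} is a connected undirected graph $G$ with positive integer edge weights $w$, distinct vertices $s,t$, and a distinguished edge $e=uv$.

\begin{definition}\label{def:nd}
A {\em diversion set} is a set $F$ of edges, with $e\notin F$, such that $s$ and $t$ are connected in $G-F$ but not in $G-F-e$. It is {\em forward} if $s$ is connected to $u$ in $G-F-e$. The least weights of a diversion set and of a forward diversion set are denoted by $\dv(G)$ and $\dv^+(G)$. {\em Network Diversion} is the problem of deciding, given $G$ and $k$, if $\dv(G)\leq k$. \boxtheorem
\end{definition}

If every edge is stored as one tuple, the diversion sets are exactly the contingency sets for $e$ under $\Pi_{\nit{con}}$. A minimum cut between $\{s,u\}$ and $\{t,v\}$ does not solve the problem, because it may also separate $s$ from $u$.

\begin{theorem}\label{thm:nd}\em
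Network Diversion on undirected graphs, with weights in binary, is NP-complete. It is NP-hard already on networks with $\dv(G)=\dv^+(G)$. \boxtheorem
\end{theorem}

We reduce from unweighted {\sc Max-Cut} \cite{GJS}. Let $H$ be a graph with vertices $1,\ldots,n$ and $m\geq1$ edges, and let $\mathrm{mc}(H)$ be the size of its largest cut.

The network has $n$ stages. At stage $l$, a cheap cut must put two vertices $p_l,q_l$ on opposite sides, and it may do so in either order. This encodes the side of vertex $l$ of $H$. We would like to compare distant choices by joining $p_i$ to $q_k$. However, such an edge would let a path skip the stages in between, which would then have no reason to make any choice.

Instead, we send each choice back to the start along two wires. At every intermediate stage a wire has two alternative vertices. Only one of them can carry the signal, and it can do so only when that stage has made its own choice. The weights that enforce the choices decrease from the start to the end of the network. The weights that carry the signals decrease in the opposite direction.

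\subsection{The network}

There are $2n$ {\em wires}, named $a_1,b_1,\ldots,a_n,b_n$. Let $\Omega_l:=\{a_k,b_k\mid l<k\leq n\}$. The vertices are arranged in layers:
\begin{eqnarray*}
V_0&:=&\{p_0,q_0\}\cup\{\omega_0\mid\omega\in\Omega_0\},\\
V_l&:=&\{p_l,q_l\}\cup\{\omega_l^p,\omega_l^q\mid\omega\in\Omega_l\}\qquad(1\leq l\leq n).
\end{eqnarray*}
So, a wire in $\Omega_l$ has one vertex in $V_l$ if $l=0$, and two otherwise. We set $s:=p_0$, $t:=q_0$, $u:=p_n$ and $v:=q_n$. The edge $e=uv$ has weight $1$. The other edges are of three kinds.

\begin{enumerate}[(a)]
\item {\em Test edges.} For every edge $\{i,k\}$ of $H$ with $i<k$, an edge of weight $1$ joins the vertices of $a_i$ and $b_k$ in $V_0$.

\item {\em Wire edges of stage $l$}, for $1\leq l\leq n$. They have weight $\varepsilon_l:=2^lm$. For every $\omega\in\Omega_{l-1}$, each vertex of $\omega$ in $V_{l-1}$ is joined
\begin{itemize}
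\item to $p_l$, if $\omega=a_l$;
\item to $q_l$, if $\omega=b_l$;
\item to each of $\omega_l^p$, $\omega_l^q$ and $p_{l-1}$, if $\omega\in\Omega_l$.
\end{itemize}

\item {\em Switch edges of stage $l$}, for $1\leq l\leq n$. For each letter $z\in\{p,q\}$ there are an edge $p_{l-1}z_l$ of weight $N_l$ and an edge $z_lq_{l-1}$ of weight $2N_l$. For each $z\in\{p,q\}$ and each $\omega\in\Omega_l$ there is also a {\em gate}, which is a path
\[
p_{l-1}\ \mbox{---}\ z_l\ \mbox{---}\ \omega_l^z\ \mbox{---}\ q_{l-1}
\]
made of three new edges of weight $N_l$.
\end{enumerate}

The numbers $N_n,\ldots,N_1$ are chosen in this order. Each $N_l$ is one more than the total weight of all test edges, all wire edges, and the switch edges of the stages after $l$.

The graph $G$ is connected. It has $O(n^2)$ edges, and its weights have $O(n\log n)$ bits. No edge is parallel to $e$, and other parallel edges can be merged by adding their weights. Every edge lies within a layer or joins two consecutive layers.

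\subsection{Maximum cuts from diversion sets}

A {\em coloring} $\chi$ assigns $0$ or $1$ to every vertex. Its {\em cost} is the weight of the edges, other than $e$, whose ends have different colors. It is {\em split} if $\chi(s)\neq\chi(t)$ and both colors occur in every layer.

\begin{lemma}\label{lem:split}\em
For every diversion set $F$ there is a split coloring of cost at most $w(F)$.
\end{lemma}
\begin{prf}
Give color $1$ to the component of $s$ in $G-F-e$, and color $0$ to the rest. All edges counted in the cost belong to $F$. A simple path from $s$ to $t$ in $G-F$ must use $e$. Its part before $e$ has color $1$ and its part after $e$ has color $0$. Each part joins $V_0$ and $V_n$, and therefore meets every layer.
\end{prf}

Suppose that $\chi(p_{l-1})\neq\chi(q_{l-1})$. A letter $z\in\{p,q\}$ is {\em open} at stage $l$ if $\chi(z_l)=\chi(p_{l-1})$, and {\em closed} otherwise. Stage $l$ is {\em regular} if exactly one letter is open and, for the closed letter $z$, all the vertices $\omega_l^z$ have color $\chi(q_{l-1})$. In that case $\chi(p_l)\neq\chi(q_l)$, so the definition applies to the next stage. A coloring is {\em regular} if $\chi(s)\neq\chi(t)$ and all its stages are regular. Regular colorings are split.

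\begin{lemma}\label{lem:reg}\em
The switch edges contribute the same amount to the cost of every regular coloring. A split coloring that is not regular costs more than every regular coloring.
\end{lemma}
\begin{prf}
Let $\chi$ be split, with $\chi(p_{l-1})\neq\chi(q_{l-1})$. Consider the switch edges of stage $l$. The two edges at $z_l$ that are outside the gates contribute $2N_l$ if $z$ is open, and $N_l$ if it is closed. Call a gate {\em violated} if its letter $z$ is closed and $\chi(\omega_l^z)=\chi(p_{l-1})$. A violated gate contributes $3N_l$, and every other gate contributes $N_l$. With $\alpha$ open letters and $\beta$ violated gates, the total is
\[
N_l\,(2+2|\Omega_l|+\alpha+2\beta).
\]
Some vertex of $V_l$ has color $\chi(p_{l-1})$, so $\alpha+2\beta\geq1$. Equality holds iff $\alpha=1$ and $\beta=0$, that is, iff stage $l$ is regular. Hence a regular stage contributes exactly $C_l:=N_l(3+2|\Omega_l|)$.

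If $l$ is the first stage that is not regular, then $\chi$ costs at least $C_1+\cdots+C_l+N_l$. By the choice of $N_l$, every regular coloring costs at most $C_1+\cdots+C_l+N_l-1$.
\end{prf}

Now let $\chi$ be regular. For $\omega\in\{a_k,b_k\}$ and $0\leq l\leq k$, we define the {\em value} $\nit{val}_l(\omega)$ as follows:
\begin{itemize}
\item $\nit{val}_0(\omega):=\chi(\omega_0)$;
\item $\nit{val}_l(\omega):=\chi(\omega_l^z)$ for $0<l<k$, where $z$ is the open letter at stage $l$;
\item $\nit{val}_k(a_k):=\chi(p_k)$ and $\nit{val}_k(b_k):=\chi(q_k)$.
\end{itemize}
A regular coloring is {\em faithful} if the value of each wire is the same for all $l$.

Fix $\chi(s)=1$ and $\chi(t)=0$. Then every choice of $\chi(p_1),\ldots,\chi(p_n)$ extends to a faithful coloring. Indeed, give $q_l$ the color opposite to that of $p_l$. This determines the open letters. Regularity then prescribes the colors of the vertices $\omega_l^z$ with $z$ closed, and leaves the other wire vertices free.

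\begin{lemma}\label{lem:wire}\em
There is an integer $B$, computable from $H$ in polynomial time, such that:
\begin{enumerate}[(a)]
\item A faithful coloring costs $B$ plus the number of edges $\{i,k\}$ of $H$ with $\chi(p_i)=\chi(p_k)$.
\item A regular coloring that is not faithful costs at least $B+2m$.
\end{enumerate}
\end{lemma}
\begin{prf}
Let $\chi$ be regular. Fix $k$, a wire $\omega\in\{a_k,b_k\}$, a stage $l\leq k$, and a vertex $y$ of $\omega$ in $V_{l-1}$. If $l<k$, the wire edges of stage $l$ join $y$ to vertices of colors $\nit{val}_l(\omega)$, $\chi(q_{l-1})$ and $\chi(p_{l-1})$. Exactly one of the last two differs from $\chi(y)$. If $l=k$, there is only one edge, to a vertex of color $\nit{val}_k(\omega)$. In both cases these edges contribute
\[
\varepsilon_l\,\big([l<k]+[\chi(y)\neq\nit{val}_l(\omega)]\big).
\]
For $l=1$ there is one such vertex $y$, of color $\nit{val}_0(\omega)$. For $l\geq2$ there are two, of colors $\nit{val}_{l-1}(\omega)$ and $\chi(q_{l-2})$.

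It follows that the wires $a_k$ and $b_k$ together contribute an explicit constant, independent of $\chi$, plus
\[
\Delta_k:=\sum_{l=1}^{k}\varepsilon_l\,\phi_l+\sum_{l=2}^{k}\varepsilon_l\,\psi_l,
\]
where
\begin{eqnarray*}
\phi_l&:=&[\nit{val}_{l-1}(a_k)\neq\nit{val}_l(a_k)]+[\nit{val}_{l-1}(b_k)\neq\nit{val}_l(b_k)],\\
\psi_l&:=&[\chi(q_{l-2})\neq\nit{val}_l(a_k)]+[\chi(q_{l-2})\neq\nit{val}_l(b_k)]-1.
\end{eqnarray*}
Let $B$ be the sum of these constants, over all $k$, and of $C_1,\ldots,C_n$.

We always have $\psi_l\geq-1$. Moreover, $\psi_l=0$ whenever $\nit{val}_l(a_k)\neq\nit{val}_l(b_k)$, and this inequality holds for $l=k$. So, if all the $\phi_l$ are zero, then $\Delta_k=0$. Otherwise, let $j$ be the largest index with $\phi_j>0$. For $l\geq j$, both wires have the same value at $l$ as at $k$, and thus $\psi_l=0$. Therefore
\[
\Delta_k\ \geq\ \varepsilon_j-\sum_{l=1}^{j-1}\varepsilon_l\ =\ 2m.
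\]
This proves (b).

In a faithful coloring all the $\Delta_k$ are zero. The ends of the test edge for $\{i,k\}$ have colors $\chi(p_i)$ and $\chi(q_k)$. These differ iff $\chi(p_i)=\chi(p_k)$, which proves (a).
\end{prf}

\noindent{\bf Proof of Theorem \ref{thm:nd}:} Membership in NP is clear. By Lemmas \ref{lem:reg} and \ref{lem:wire}, every split coloring costs at least $B+m-\mathrm{mc}(H)$. By Lemma \ref{lem:split}, this is a lower bound for $\dv(G)$.

Conversely, let $\chi(p_1),\ldots,\chi(p_n)$ describe a maximum cut of $H$. Exchanging its two sides if necessary, we may assume $\chi(p_n)=1$. Extend it to a faithful coloring with $\chi(s)=1$, and let $F$ be the set of edges counted in its cost. Then $w(F)=B+m-\mathrm{mc}(H)$, and $F\cup\{e\}$ separates $s$ from $t$.

Each pair $\{p_l,q_l\}$ has one vertex of each color, and both its vertices are adjacent to both $p_{l-1}$ and $q_{l-1}$. So, there are a path of color $1$ from $s$ to $u$ and a path of color $0$ from $t$ to $v$. Hence $F$ is a forward diversion set, and
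\[
\dv(G)\ =\ \dv^+(G)\ =\ B+m-\mathrm{mc}(H).
\]
This is a polynomial-time reduction from {\sc Max-Cut}. \boxtheorem

\medskip
A {\em bond} is a subset-minimal nonempty cut. The bonds of a graph are the circuits of its cographic matroid.

\begin{corollary}\label{cor:bond}\em
For undirected graphs with weights in binary, it is NP-complete to decide:
\begin{enumerate}[(a)]
\item If there is a bond of weight at most $k$ that contains two given edges.
\item If edges of total weight at most $k$ can be deleted so that $\{s,u\}$ is separated from $\{t,v\}$, while $s$ stays connected to $u$, and $t$ to $v$.
\end{enumerate}
\end{corollary}
\begin{prf}
Both problems are in NP. The optimum in (b) is $\dv^+(G)+w(e)$.

For (a), add an edge $f=st$ of weight $1$. Both sides of a bond are connected, so removing $e$ and $f$ from a bond through them leaves a diversion set. Conversely, let $F$ be a diversion set. Let $A$ be the component of $s$ in $G-F-e$, and let $A'$ be the component of $t$ in $G-A$. Both $A'$ and its complement are connected, so the edges that leave $A'$ form a bond. It contains $e$ and $f$, and it is contained in $F\cup\{e,f\}$.
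\end{prf}

Problem (b) is the weighted version of {\em Two-Sets Cut-Uncut} \cite{TwoSets}, with two terminals on each side.

\section{Responsibility for Unbounded Queries}\label{sec:rec}

By Theorem \ref{thm:nd}, $\mc{WRDP}(\Pi_{\nit{con}})$ is NP-complete. We now show that every unbounded frontier-guarded query inherits this hardness. Throughout Sections \ref{sec:links} and \ref{sec:red}, $\Pi$ is a fixed query of this kind.

\subsection{Links}\label{sec:links}

Each vertex of a network will be represented by a copy of a fixed instance $X$, and each edge by a {\em link} between two copies. Links adapt a product construction of Larose, Loten and Tardif \cite{LLT}. All copies share a finite set $Z$ of elements, which contains the constants of $\Pi$.

\begin{definition}\label{def:link}
Let $X$ and $Z$ be given, and let $r\geq2$.
\begin{enumerate}[(a)]
\item The {\em link} $\Lambda_r$ has elements $(x,i)$, for $x$ an element of $X$ and $0\leq i\leq r$, where $(x,i)$ stands for $x$ itself if $x\in Z$. Its tuples are all the atoms
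\[
T((x_1,i_1),\ldots,(x_k,i_k))
\]
such that $T(x_1,\ldots,x_k)\in X$ and any two of $i_1,\ldots,i_k$ differ by at most one. A tuple is {\em inner} if it contains some $(x,i)$ with $x\notin Z$ and $0<i<r$.

\item A {\em context} is a triple $(K,g,h)$, where $K$ is an instance and $g,h$ are homomorphisms from $X$ to $K$ that are the identity on $Z$. For $\Lambda'\subseteq\Lambda_r$, the instance $K+\Lambda'$ is the union of $K$ with a copy of $\Lambda'$. In that copy, $(x,0)$ becomes $g(x)$, $(x,r)$ becomes $h(x)$, and the remaining elements outside $Z$ are fresh. \boxtheorem
\end{enumerate}
\end{definition}

We will use the following immediate properties. The images of the tuples that are not inner already belong to $K$. The reflection $(x,i)\mapsto(x,r-i)$ is an automorphism, so links have no direction. The map $(x,i)\mapsto x$ is a homomorphism, so a link can be {\em folded} onto any homomorphic image of $X$. Finally, $j$ copies of $\Lambda_r$ in series form $\Lambda_{jr}$.

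\begin{example}\label{ex:dir}
Remove from $\Pi_{\nit{con}}$ the rule that follows an edge backwards. This gives directed reachability. Take $Z=\{s,t\}$ and $X=\{E(x,x)\}$. Then $\Lambda_r$ is a path with arcs in both directions and a loop at every vertex. Let $K=\{E(s,s),E(t,t)\}$, with $g(x)=s$ and $h(x)=t$. The query is false in $K$, and true in $K+\Lambda_r$ for every $r$. \boxtheorem
\end{example}

The next lemma says that this situation can always be arranged. Its proof, in the Appendix, is the only place where unboundedness is used.

\begin{lemma}\label{lem:seed}\em
If $\Pi$ is frontier-guarded and unbounded, there are $X$, $Z$ and a context $(K_0,g_0,h_0)$ such that $K_0\not\models\Pi$, and $K_0+\Lambda_r\models\Pi$ for every $r\geq2$. \boxtheorem
\end{lemma}

Fix these $X$ and $Z$. We next choose a length beyond which the query cannot tell links apart, and a smallest damage to a link that the query can notice.

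\begin{lemma}\label{lem:break}\em
There are a link $\Lambda=\Lambda_r$, a set $S$ of $c\geq1$ inner tuples of $\Lambda$, and a context $(K^*,g^*,h^*)$, such that:
\begin{enumerate}[(a)]
\item For every context and every $r'\geq r$: \ $K+\Lambda_{r'}\models\Pi$ iff $K+\Lambda\models\Pi$.
\item $K^*+\Lambda\models\Pi$, but $K^*+(\Lambda\smallsetminus S)\not\models\Pi$.
\item For every context and every set $S'$ of fewer than $c$ inner tuples: \ $K+(\Lambda\smallsetminus S')\models\Pi$ iff $K+\Lambda\models\Pi$.
\end{enumerate}
\end{lemma}
\begin{prf}
Let $\mc K_r$ be the class of contexts with $K+\Lambda_r\models\Pi$. Merging two consecutive levels maps $K+\Lambda_{r+1}$ homomorphically to $K+\Lambda_r$. So, $\mc K_2\supseteq\mc K_3\supseteq\cdots$.

The maps $g,h$ of a context may identify some of the elements at the two ends of the link, with each other or with elements of $Z$. There are finitely many patterns of identifications, and they do not depend on $r$. For each pattern, consider the resulting image of $\Lambda_r$ as a piece, whose list consists of the end elements and $Z$. By Lemma \ref{lem:types}(a), the classes of these pieces determine $\mc K_r$. Hence the decreasing sequence has finitely many distinct terms, and it is constant from some $r$ on. This gives (a).

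Now choose a context and a set $S$ that satisfy (b), with $c=|S|$ as small as possible. There is at least one candidate, namely the context of Lemma \ref{lem:seed} with the set of all inner tuples. Clearly $c\geq1$. Part (c) follows from the minimality of $c$ and the monotonicity of $\Pi$.
\end{prf}

All these objects depend only on $\Pi$, so they have constant size for the purposes of data complexity.

\subsection{Contingency sets from diversion sets, and back}\label{sec:red}

Given a network $G$, we build an instance $D$ from the following parts. Apart from $Z$ and the stated attachments, they have no elements in common.
\begin{enumerate}[(i)]
\item The instance $K^*$, and a copy $X_y$ of $X$ for each vertex $y$ of $G$. They are exogenous.
\item A copy of $\Lambda$ from $K^*$, attached by $g^*$, to $X_s$. Also a copy of $\Lambda$ from $X_t$ to $K^*$, attached by $h^*$. They are exogenous.
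\item For each edge $d=yy'$ other than $e$, a copy of $\Lambda$ between $X_y$ and $X_{y'}$. Its inner tuples are endogenous, and each of them has cost $w(d)$.
\item For the edge $e=uv$, and a fixed $\sigma\in S$, a copy of $\Lambda\smallsetminus(S\smallsetminus\{\sigma\})$ from $X_u$ to $X_v$. The copy $\tau$ of $\sigma$ is endogenous, with cost $1$. The rest is exogenous.
\end{enumerate}

The copies $X_y$ are never deleted. So, after any deletions, the remainder of the instance is a context for each single link. By Lemma \ref{lem:break}(c), a link that lacks fewer than $c$ inner tuples can be {\em repaired}, by adding them all, without changing the truth value of $\Pi$.

Moreover, if the links along some path from $s$ to $t$ are complete, then $\Pi$ is true. Indeed, the instance then contains a copy of $K^*+\Lambda_{r'}$ for some $r'\geq r$, and Lemma \ref{lem:break}(a,b) applies.

\begin{proposition}\label{pro:red}\em
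$c\cdot\dv(G)\ \leq\ \kappa_\Pi(D,\tau)\ \leq\ c\cdot\dv^+(G)$.
\end{proposition}
\begin{prf}
{\em Upper bound:} Let $F$ be a forward diversion set, and let $A$ be the component of $s$ in $G-F-e$. Then $s,u\in A$ and $t,v\notin A$. For every edge $d\neq e$ that leaves $A$, read its link starting from the end in $A$, and put the corresponding copy of $S$ into $\Gamma$. All these edges are in $F$, so $\Gamma$ costs at most $c\cdot w(F)$.

We map $D\smallsetminus(\Gamma\cup\{\tau\})$ to $K^*+(\Lambda\smallsetminus S)$ as follows:
\begin{itemize}
\item $K^*$ is fixed. The copy $X_y$ is mapped by $g^*$ if $y\in A$, and by $h^*$ otherwise.
\item The links of the edges within $A$, and the link in (ii) at $s$, are folded onto $g^*(X)$.
\item The links of the edges with no end in $A$, and the link in (ii) at $t$, are folded onto $h^*(X)$.
\item The links of the edges that leave $A$, including $e$, are sent to the one copy of $\Lambda\smallsetminus S$.
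\end{itemize}
This is a homomorphism, so $D\smallsetminus(\Gamma\cup\{\tau\})\not\models\Pi$.

In $D\smallsetminus\Gamma$, the link of $e$ lacks only $c-1$ tuples, and can be repaired. After that, a path from $s$ to $t$ in $G-F$ has complete links. Hence $D\smallsetminus\Gamma\models\Pi$, and $\Gamma$ is a contingency set.

\medskip\noindent
{\em Lower bound:} Let $\Gamma$ be a contingency set. Let $F$ be the set of edges $d\neq e$ whose links have at least $c$ tuples in $\Gamma$. Then $\Gamma$ costs at least $c\cdot w(F)$. It is enough to show that $F$ contains a diversion set.

Start from $D\smallsetminus(\Gamma\cup\{\tau\})$ and repair, one at a time, the links of the edges outside $F\cup\{e\}$. The result $D_1$ does not satisfy $\Pi$. In particular, $s$ and $t$ lie in different components of $G-F-e$.

Contract each of these components to a node. This gives a connected multigraph $\hat G$ with edge set $F\cup\{e\}$. Write $\hat y$ for the node that contains the vertex $y$. By Menger's theorem, one of the following two cases applies.

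\smallskip
{\em Case 1: $\hat G$ has two node-disjoint paths from $\{\hat s,\hat t\}$ to $\{\hat u,\hat v\}$.} Together with $e$, they form a simple path from $\hat s$ to $\hat t$. Let $F'$ be $F$ without the edges of these two paths. In $G-F'-e$, the two paths give two different components. One contains $s$, the other contains $t$, and $e$ joins them. So, $F'\subseteq F$ is a diversion set.

\smallskip
{\em Case 2: Some node $C$ meets every path from $\{\hat s,\hat t\}$ to $\{\hat u,\hat v\}$.} We derive a contradiction. Let $W$ be the set of vertices $y\notin C$ such that $\hat y$ cannot be reached from $\{\hat s,\hat t\}\smallsetminus\{C\}$ in $\hat G-C$. Then $s,t\notin W$ and $u,v\in W\cup C$. Every edge with one end in $W$ has its other end in $W\cup C$.

Let $y,y'\in C$. In $D_1$, the copies $X_y$ and $X_{y'}$ are equal or joined by a series of complete links. So, for some $r'\geq r$, a new link $\Lambda_{r'}$ between them maps homomorphically into $D_1$ with its ends fixed. Adding this link leaves $\Pi$ false. By Lemma \ref{lem:break}(a), adding a new copy of $\Lambda$ instead also leaves $\Pi$ false. Do the latter successively for all pairs $y,y'\in C$, equal or not. The result $D_2$ does not satisfy $\Pi$.

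Now fix $y_0\in C$, and send $X_y$ to $X_{y_0}$ for every $y\in W$. Consider an edge that is $e$ or has an end in $W$. The copies of $X$ at its ends are sent to copies indexed by vertices of $C$, so its link can be sent to one of the new links. Fix everything else. This is a homomorphism from $D\smallsetminus\Gamma$ to $D_2$. Since $D\smallsetminus\Gamma\models\Pi$, we have a contradiction.
\end{prf}

\subsection{Complexity of weighted responsibility}

\begin{theorem}\label{thm:main}\em
For every unbounded, frontier-guarded Boolean Datalog query $\Pi$, the problem $\mc{WRDP}(\Pi)$, with costs in binary, is NP-complete (in data). This also holds when all tuples are endogenous.
\end{theorem}
\begin{prf}
The networks of Theorem \ref{thm:nd} have $\dv(G)=\dv^+(G)$. For them, Proposition \ref{pro:red} shows that $\dv(G)\leq k$ iff $\kappa_\Pi(D,\tau)\leq ck$. The instance $D$ is computable in polynomial time. For the last claim, make every exogenous tuple endogenous, with cost $ck+1$.
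\end{prf}

Unless $\mathrm{P}=\mathrm{NP}$, a frontier-guarded query can thus have tractable weighted responsibility only if its recursion can be eliminated. For the remaining queries, the problem is closely tied to resilience. Part (a) below is the familiar argument of guessing a witness \cite{Meliou,Freire}.

\begin{proposition}\label{pro:bounded}\em
\begin{enumerate}[(a)]
\item If $\Pi$ is bounded and its weighted resilience problem is in PTIME, then $\mc{WRDP}(\Pi)$ is in PTIME.
\item Suppose that $\Pi$ has no constants, has a nonempty minimal support, and is false on every disjoint union of instances on which it is false. Then its weighted resilience problem reduces to $\mc{WRDP}(\Pi)$.
\end{enumerate}
\end{proposition}
\begin{prf}
(a) A set $\Gamma\subseteq D^n\smallsetminus\{\tau\}$ is a contingency set iff its deletion from $D\smallsetminus\{\tau\}$ makes $\Pi$ false and it avoids some minimal support $M\subseteq D$ with $\tau\in M$. Minimal supports have bounded size, so we can try them all. For each $M$, solve weighted resilience on $D\smallsetminus\{\tau\}$ with budget $k$, giving cost $k+1$ to the tuples in $M\cup D^x$.

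(b) Add to $D$ a disjoint copy $M$ of a minimal support, and choose $\tau\in M$. The contingency sets for $\tau$ are exactly the subsets of $D$ whose deletion makes $\Pi$ false on $D$.
\end{prf}

A {\em Boolean two-way regular path query} is given by a regular language over binary predicates and their inverses. It asks if the instance has a walk whose label is in the language. We exclude the trivial cases where the language is empty or contains the empty word. Bodirsky, Semani\v{s}inov\'a and Lutz \cite{BSL} proved that, for each such query, resilience under bag semantics with multiplicities in binary is in PTIME or NP-complete.

\begin{corollary}\label{cor:rpq}\em
For a Boolean two-way regular path query, weighted responsibility with costs in binary is in PTIME if the query is bounded and its weighted resilience is in PTIME. Otherwise, it is NP-complete.
\end{corollary}
\begin{prf}
The query is expressed by a monadic program, with one predicate for each state of an automaton. It meets the assumptions of Proposition \ref{pro:bounded}(b). If it is unbounded, apply Theorem \ref{thm:main}. If it is bounded, apply the dichotomy of \cite{BSL} and Proposition \ref{pro:bounded}.
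\end{prf}

\section{Discussion and Conclusions}\label{sec:disc}

With costs in binary, responsibility is intractable for undirected reachability, although its causes and its cheapest deletions are easy to find. Every unbounded frontier-guarded query contains this case. We end with some comments on the scope of these results.

\subsection{Costs and query classes}

The proof of Theorem \ref{thm:nd} relies on two geometric sequences of weights, the $N_l$ and the $\varepsilon_l$. It gives no lower bound for unit or unary weights. Proposition \ref{pro:red}, in contrast, turns unit weights into unit costs. Apply it once for each ordering of the ends of $e$, and take the smaller result. This gives exactly $c\cdot\dv(G)$. So, with exogenous tuples allowed, computing ordinary responsibility for any unbounded frontier-guarded query is at least as hard as unit-weight Network Diversion.

Frontier-guardedness is used only in Lemmas \ref{lem:types} and \ref{lem:seed}. We do not know how far Theorem \ref{thm:main} extends to other Datalog queries.

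\subsection{Abduction and view-updates}

Bertossi and Salimi \cite{BS} showed that the sets $\Gamma\cup\{\tau\}$, with $\Gamma$ a subset-minimal contingency set, are the minimal source deletions that contain $\tau$ and remove the answer from the view. They are also the necessary-hypothesis sets that contain $\tau$ in the associated abduction problem. Since costs are positive, a cheapest contingency set is subset-minimal. Hence, for the queries and costs of Theorem \ref{thm:main}, it is NP-hard to find a cheapest minimal source deletion through a prescribed tuple. The same holds for computing the weighted form of the necessity-degree introduced in \cite{BS}.

\subsection{Related connections}

Duan and Xu \cite{DX} proved hardness for cuts that delete {\em vertices} while keeping two terminals connected. For the undirected edge version with three terminals, Duan \cite{Duan} gives an $O(\log n)$-approximation. Our construction uses paths on both sides of the cut, and does not apply to that version. Thapa and Staab \cite{TS} describe causes and responsibility for recursive Datalog in terms of minimal supports.

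Theorem \ref{thm:main} has the same shape as the theorem of Amarilli and Ceylan \cite{AC}, that probabilistic evaluation is \#P-hard for all unbounded homomorphism-closed queries over binary signatures. They also iterate a part of a support in order to simulate undirected connectivity. For constraint satisfaction problems, products with links characterize first-order definability \cite{LLT}, and undirected connectivity reduces to all the cases that are not first-order \cite{LT}. Pumping arguments for boundedness go back to \cite{CGKV}. What responsibility needs in addition is exact control of the deletion cost and of the role of $\tau$. That is provided by Lemma \ref{lem:break} and Proposition \ref{pro:red}.

\appendix

\section{Proofs of Results}

\noindent{\bf Proof of Lemma \ref{lem:types}:}
Represent a bag by its incidence structure. Its points are the elements and the occurrences of tuples. Unary relations give the predicate of each occurrence, and binary relations give its arguments. The constants of $\Pi$ are named.

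Consider an atom in the least model. By induction on its derivation, using the guards, either all its arguments are constants of $\Pi$, or those that are not occur together in one extensional tuple. There are finitely many atoms of the first kind. An atom of the second kind is specified by a tuple occurrence and one of finitely many patterns. The pattern gives the predicate and, for each argument, a position in the tuple or a constant.

So, the intensional part of the least model is described by a fixed number of truth values and of sets of occurrences. Closure of such a description under the rules is a first-order condition. The bag is a support iff every closed description contains $\nit{ans}$. This is a sentence of monadic second-order logic (MSO). Relativizing it to the structure without one occurrence shows that being a minimal support is also expressed by an MSO sentence.

Let $q$ bound the quantifier ranks of these two sentences. Classify the pieces by their MSO theories of rank $q$, with the elements of $\bar a$ named. There are finitely many classes. We use the Feferman--Vaught theorem for MSO (cf.\ \cite{Makowsky}): when two structures are glued along their named elements, their rank-$q$ theories determine the rank-$q$ theory of the result. Both (a) and (b) follow. \boxtheorem

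\bigskip
\noindent{\bf Proof of Lemma \ref{lem:seed}:}
We find a minimal support with a part that can be repeated. We then cut the support in two, and close each half into a cycle. In this proof, instances may carry elements that occur in no tuple.

\medskip\noindent
{\em Step 1: Large minimal supports of bounded tree-width.}
Take a derivation tree for $\nit{ans}$ over any support $D$. Proceed from the root downwards. In each ground rule, keep the names already given to the elements of its head, keep the constants of $\Pi$, and replace the other elements by fresh copies. The extensional tuples of the new tree form a support that maps homomorphically to $D$. The tree is a tree-decomposition of it, and we add the constants of $\Pi$ to all the bags. The bags have size at most some $k$ that depends only on $\Pi$.

This support contains a minimal one, which has such a decomposition too. If these minimal supports had bounded size, there would be finitely many up to renaming. Then $\Pi$ would be equivalent to the union of their canonical conjunctive queries. So, they can be arbitrarily large.

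\medskip\noindent
{\em Step 2: Pumping.}
Take a large minimal support $M$ of this kind. We may assume that its decomposition is rooted and binary, and that the tuples are assigned to distinct nodes whose bags contain their elements. Each node gives a piece, formed by the tuples assigned in its subtree and a list of the elements in its bag.

Walk down from the root, always choosing the child with more tuples in its subtree. A count of $j$ tuples drops to no less than $(j-1)/2$ in one step. So, for large $M$, the path has arbitrarily many nodes with pairwise different counts. By Ramsey's theorem, three of them have lists $\bar a,\bar b,\bar c$ (from top to bottom) such that:
\begin{itemize}
\item the lists have the same length, and the three pieces are in the same class of Lemma \ref{lem:types};
\item for all $i,j$, the conditions $a_i=b_j$, \ $a_i=c_j$ and $b_i=c_j$ are equivalent.
\end{itemize}
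If $a_i=b_j$, then $a_i=c_j$, so $b_j=c_j$, and so $a_j=b_j$. This forces $i=j$. Hence the elements common to $\bar a$ and $\bar b$ occupy the same positions in both. Let $Z$ be the set of these elements; it contains the constants of $\Pi$. Let $\bar x$ and $\bar y$ be the remaining parts of $\bar a$ and $\bar b$. They are disjoint and of equal length.

Split $M$ into three parts. The part $R$ has the tuples in the subtree of the node of $\bar b$. The nonempty part $P$ has the other tuples in the subtree of the node of $\bar a$. The part $L$ has the rest. Besides $Z$ and elements private to each part, $L$ uses only $\bar x$, $P$ uses only $\bar x$ and $\bar y$, and $R$ uses only $\bar y$.

Call {\em skeleton} a directed graph without loops whose arcs are labeled $L$, $P$ or $R$. It describes a bag of tuples, as follows. Every vertex gets a fresh list of $|\bar x|$ elements. Every arc gets a copy of its label, called its {\em block}, with fresh private elements and with $Z$ unchanged. A $P$-block uses the list of its tail for $\bar x$ and that of its head for $\bar y$. An $L$-block uses the list of its head, and an $R$-block that of its tail. The elements of a block are its private elements, the lists that it uses, and $Z$.

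Let $M_j$ be described by the directed path with label $LP^jR$. Then $M_1$ is a copy of $M$. Since $(P\uplus R,\bar a)$ and $(R,\bar b)$ are in the same class, Lemma \ref{lem:types}(b) shows that $M_{j+1}$ is a minimal support iff $M_j$ is. So, all the $M_j$ are minimal supports.

\medskip\noindent
{\em Step 3: Closing the two halves.}
Let $\mc G$ be the skeleton formed by two disjoint directed paths, with labels $LP^j$ and $P^jR$, for a large $j$. Its instance is $M_{2j+1}$ without the middle block. By minimality, it does not satisfy $\Pi$. Let $I$ be its least model, so that $\nit{ans}\notin I$.

The {\em type} of an arc is its label together with the set of all atoms of $I$ over the elements of its block, written with the original names of those elements in $L$, $P$ or $R$. The number of types is bounded independently of $j$.

Let $\ell\geq1$ bound the number of atoms in a rule body. If $j$ is large, the first path has two vertices $\nu,\nu'$, with $\nu'$ more than $\ell$ arcs after $\nu$, that are preceded by the same sequence of $\ell$ types of $P$-arcs. Delete everything after $\nu'$, and identify $\nu'$ with $\nu$. The first path now leads into a directed cycle of more than $\ell$ arcs. Treat the second path symmetrically, so that it leads out of such a cycle. Call the new skeleton $\mc G'$, and its instance $K_0$. The arcs keep their types.

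Every subgraph formed by at most $\ell$ arcs of $\mc G'$ has a type-preserving graph homomorphism to $\mc G$. It is enough to check this for a connected subgraph, and by symmetry we consider the first half. If the subgraph avoids the identified vertex, it is already a subgraph of $\mc G$. Otherwise, since it cannot contain the whole cycle, it consists of at most three paths at that vertex. One leaves it, one enters it from outside the cycle, and one enters it along the cycle. Keep the first two in place, and send the third to the arcs that precede $\nu$. This preserves types, by the choice of $\nu$ and $\nu'$.

Let $I'$ be obtained by putting on each block of $\mc G'$ all the atoms listed in its type. Then $K_0\subseteq I'$ and $\nit{ans}\notin I'$. We claim that $I'$ is closed under the rules, which gives $K_0\not\models\Pi$.

Consider a ground rule whose body is contained in $I'$. For each body atom, choose a block that contributes it. These are at most $\ell$ blocks. The graph homomorphism above induces a map from their elements to those of $I$. This map fixes $Z$, and sends each chosen block bijectively to a block of the same type. So, it sends the body into $I$, and then also the head, since $I$ is closed under the rules.

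If the rule has a guard, the arguments of the head lie in the block chosen for the guard. The image of the head is therefore listed in the type of that block, and the head belongs to $I'$. If the rule has no variables in its head, the head is over $Z$. It is then listed in every type, and again belongs to $I'$. This proves the claim.

\medskip\noindent
{\em Step 4: The context.}
Let $X$ be described by a directed cycle of $P$-arcs whose length is a common multiple of the lengths of the two cycles in $\mc G'$. Winding it around the first cycle and around the second gives homomorphisms $g_0$ and $h_0$ from $X$ to $K_0$. They are the identity on $Z$. Let $\bar x_0,\bar x_1,\ldots$ be the successive lists around $X$, with indices read cyclically.

Fix $r\geq2$. For $0\leq i<r$, take the block of $X$ from $\bar x_i$ to $\bar x_{i+1}$. Put $\bar x_i$ at level $i$, and all its other elements at level $i+1$. This is a copy of $P$ in $\Lambda_r$, and these $r$ copies are in series. In $K_0+\Lambda_r$, they lead from $g_0(\bar x_0)$ to $h_0(\bar x_r)$.

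In $\mc G'$, a directed walk leads from the $L$-arc to the vertex with list $g_0(\bar x_0)$. Another leads from the vertex with list $h_0(\bar x_r)$ to the $R$-arc. Concatenating the three parts gives a homomorphism from some $M_{j'}$ to $K_0+\Lambda_r$. Hence $K_0+\Lambda_r\models\Pi$. \boxtheorem

\end{document}
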